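\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hw}{\mathcal{H}_w}
\DeclareMathOperator{\sde}{sde}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{Subsampling in Smoothed Range Spaces by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Phillips and Zheng on $\eps$-samples for smoothed halfspaces, with the same dependence on every parameter. The sample is drawn in one step: sort the points along Peano's curve, cut the list into equal blocks, and keep one random point per block. The analysis charges the change of a range's value within a block to the volume that the curve sweeps out inside the range's boundary slab. No matchings, repeated halving, or merge-reduce are needed.
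\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper revisits the problem of summarizing a point set for halfspace queries with blurred boundaries. Such a query assigns each point a value that rises from $0$ to $1$ across a slab of width $2w$. Two typical situations are the following.
\begin{itemize}
\item[(S1)] The threshold of a linear classifier is noisy. How many points must we keep to estimate, for every such classifier, the expected fraction of the data it accepts?
\item[(S2)] The data set is so large that we can afford little more than sorting it. Can we still beat a uniform random sample?
\end{itemize}

Phillips and Zheng~\cite{PZ15} introduced these \emph{smoothed range spaces} and gave a bound for (S1). Their main theorem (Theorem~6.2 for $d=2$, Theorem~6.4 for larger constant $d$) says that a point set in a cube of side $\ell$ in $\R^d$ has an $\eps$-sample of size
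\begin{equation}\label{eq:main}
O\bigg(\Big(\frac{\ell}{w}\Big)^{\frac{2(d-1)}{d+2}}
\Big(\frac1\eps\sqrt{\log\frac{\ell}{w\eps\delta}}\Big)^{\frac{2d}{d+2}}\bigg),
\end{equation}
and that a randomized construction finds one with probability at least $1-\delta$. To our knowledge, theirs is the only earlier proof of this statement. We reprove it by a shorter route, which also answers (S2).

\paragraph{Main contributions.}
\begin{itemize}
\item We show in a few lines that a smoothed halfspace varies little along a space-filling curve (Lemma~\ref{lem:slab}). This takes the place of all the results on min-cost matchings used in~\cite{PZ15}. The curve is classical, and we construct it from scratch (Lemma~\ref{lem:peano}).
\item We derive \eqref{eq:main} from a single round of sampling, for all $d\ge2$ at once (Theorem~\ref{thm:main}). The only outside tools are the inequalities of H\"older and Hoeffding.
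\item We check that the same argument covers clustered data (Section~\ref{sec:cluster}) and the Gaussian kernel (Section~\ref{sec:gauss}). The main proof does not depend on these sections.
\end{itemize}

\section{Definitions and Background}
\label{sec:def}

Throughout, $d\ge2$ is a constant, $\eps,\delta\in(0,1)$, and $P$ is a set of $n$ points in a cube $\mathsf{C}_{\ell,d}\subset\R^d$ of side $\ell$. So that \eqref{eq:main} is meaningful for all $\ell$ and $w$, we read $\log x$ as $\max\{1,\ln x\}$ and round size bounds up to at least $1$. The \emph{oscillation} of a function $f$ on a set $A$ is $\osc(f,A)=\sup_A f-\inf_A f$.

Hoeffding's inequality~\cite{Hoe63} states that if $\bar X$ is the average of independent random variables $X_1,\dots,X_m$, and $X_i$ is confined to an interval of length $\Delta_i$, then for $\alpha>0$
\begin{equation}\label{eq:hoeffding}
\Pr\big[|\bar X-\mathbf{E}\bar X|>\alpha\big]\le
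2\exp\Big(-\frac{2\alpha^2m^2}{\sum_i\Delta_i^2}\Big).
\end{equation}

\subsection{Smoothed Range Spaces}

Fix a \emph{profile}: a function $\phi:\R\to[0,1]$ that is $c$-Lipschitz for a constant $c$, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[1,\infty)$. A \emph{smoothed halfspace} $h\in\Hw$ gives a point $x$ the value $v_h(x)=\phi(z/w)$, where $z$ is the signed distance from $x$ to the boundary of $h$, positive inside $h$. In~\cite{PZ15} the profile comes from a kernel $K$, through $\phi(-z)=K(z)/2$ and $\phi(z)=1-K(z)/2$ for $z\ge0$. The triangle and Epanechnikov kernels give $c=1/2$ and $c=1$.

Write $\sde_P(h)=\frac1{|P|}\sum_{p\in P}v_h(p)$. A subset $Q\subseteq P$ is an \emph{$\eps$-sample} of $(P,\Hw)$ if
\[
|\sde_P(h)-\sde_Q(h)|\le\eps\qquad\text{for all }h\in\Hw .
\]
Put $\lambda=\ell/w$. After a similarity transformation the cube is $[0,1]^d$, and the smoothed halfspaces are the $c\lambda$-Lipschitz functions
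\[
v_h(x)=\phi(\lambda\langle u,x\rangle-b),\qquad \|u\|=1,\quad b\in\R .
\]

\subsection{Matchings and Space-Filling Curves}

The proof in~\cite{PZ15} extends the work of Phillips~\cite{Phi13} on kernels. It computes a min-cost matching and keeps a random endpoint of each edge. To control the edges near a slab, it combines a theorem of Bern and Eppstein~\cite{BE93} with an analysis of three types of edges around a small cube. It then covers the slab by such cubes and accounts for edges that cross many of them. Finally, it repeats the halving within the merge-reduce framework~\cite{CM96}. From~\cite{Phi13,PZ15} we retain the probabilistic outline: bound a sum of $d$th powers, pass to squares, apply \eqref{eq:hoeffding}, and take a union bound over a net.

Our sampling rule is also known. Zheng, Jestes, Phillips and Li~\cite{ZJPL13} use it with the Z-order for kernel density estimates, at the price of extra logarithmic factors. He and Owen~\cite{HO16} analyze it on the Hilbert curve for the uniform measure, where the strata have equal volume; they count the strata meeting a boundary by a volume argument. Gerber, Chopin and Whiteley~\cite{GCW19} apply it to arbitrary point sets. The use of H\"older continuous curves to bound sums of edge lengths is older still~\cite{PB89}.

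The closest result is due to Li, Wang, Deng and Liu~\cite[Theorem~3]{LWDL20}. For one $L$-Lipschitz function and $m$ points sampled along the Hilbert curve, they bound the variance by $(d+3)L^2m^{-1-2/d}$. With $L=c\lambda$, an estimate of this kind leads to the factor $\lambda^{2d/(d+2)}$, which in the plane is $\lambda$ where \eqref{eq:main} has $\sqrt\lambda$. The step we add is Lemma~\ref{lem:slab}. It pays only for the part of the curve inside the slab, however unevenly the points are spread.

\section{Space-Filling Curves within Cubes}
\label{sec:curve}

We need two classical properties of Peano's curve~\cite{Pea90,Mil80}. A reader who knows them, for this curve or for Hilbert's, can skip the first proof. For $A\subseteq[0,1]$, let $|A|$ denote its Lebesgue measure.

\begin{lemma}\label{lem:peano}
There is a surjection $\gamma:[0,1]\to[0,1]^d$ such that
\begin{enumerate}
\item[(a)] $\|\gamma(t)-\gamma(t')\|\le6\sqrt d\,|t-t'|^{1/d}$ for all $t,t'$, and
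\item[(b)] $|\gamma^{-1}(S)|\le\vol(S)$ for every closed $S\subseteq[0,1]^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut a box into three equal slices across one axis. A main diagonal of the box can be replaced by a zigzag with the same endpoints, made of one main diagonal of each slice. In coordinates relative to the box, with the cut axis first, the zigzag is
\[
(0,\mathbf0)\to(\tfrac13,\mathbf1)\to(\tfrac23,\mathbf0)\to(1,\mathbf1).
\]
Start with a main diagonal of $[0,1]^d$, traversed in unit time. In each round replace every segment in this way, giving each new segment a third of the time, and cycle through the axes from round to round.

After $dj$ rounds, the $3^{dj}$ closed time intervals of length $3^{-dj}$ correspond bijectively to the closed grid cubes of side $3^{-j}$. This path and all later ones map each of these intervals into its cube. So the paths converge uniformly to a continuous $\gamma$ that does the same, for every $j$. Its image is compact and dense, hence is all of $[0,1]^d$.

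For (a), take $j$ with $3^{-d(j+1)}<|t-t'|\le3^{-dj}$. Then $t$ and $t'$ lie in equal or adjacent intervals of length $3^{-dj}$, so $\|\gamma(t)-\gamma(t')\|\le2\sqrt d\,3^{-j}\le 6\sqrt d\,|t-t'|^{1/d}$.

For (b), cover $\gamma^{-1}(S)$ by the intervals whose cubes meet $S$. Their total length is the total volume of these cubes. This is at most the volume of the $\sqrt d\,3^{-j}$-neighborhood of $S$, which tends to $\vol(S)$ as $j\to\infty$.
\end{proof}

The next lemma is the heart of the proof. Set
\begin{equation}\label{eq:V}
V=6\sqrt d\,c\lambda\cdot\min\{1,\,2\sqrt d/\lambda\}^{1/d}
=O\big(\min\{\lambda,\lambda^{1-1/d}\}\big).
\end{equation}

\begin{lemma}\label{lem:slab}
For every $h\in\Hw$ and all closed intervals $I_1,\dots,I_m\subseteq[0,1]$ with disjoint interiors,
\[
\sum_{i=1}^m\osc(v_h\circ\gamma,I_i)^d\le V^d .
\]
\end{lemma}

\begin{proof}
Let $g=v_h\circ\gamma$, and let $S=\{x\in[0,1]^d:|\lambda\langle u,x\rangle-b|\le1\}$ be the slab of $h$. Ignore the intervals on which $g$ is constant. In each remaining $I_i$, use compactness to choose a minimizer and a maximizer of $g$ that are as close together as possible. On the open interval $J_i$ between them, $g$ takes neither extreme value. So $0<g<1$ there, and hence $J_i\subseteq\gamma^{-1}(S)$. The $J_i$ are disjoint, so Lemma~\ref{lem:peano}(a) and then (b) give
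\[
\sum_i\osc(g,I_i)^d\le(6\sqrt d\,c\lambda)^d\sum_i|J_i|\le(6\sqrt d\,c\lambda)^d\vol(S).
\]
Some coordinate of $u$ has absolute value at least $1/\sqrt d$. Every line parallel to that axis meets $S$ in length at most $2\sqrt d/\lambda$, so $\vol(S)\le\min\{1,2\sqrt d/\lambda\}$.
\end{proof}

\section{Constructing $\eps$-Samples along the Curve}
\label{sec:sample}

Given an integer target size $s\ge1$, return $Q=P$ if $n\le s$. Otherwise proceed as follows.
\begin{enumerate}
\item Choose a time $t(p)\in\gamma^{-1}(p)$ for each $p\in P$, and sort $P$ by time.
\item Cut the list into $m=\lfloor n/r\rfloor$ consecutive blocks $B_1,\dots,B_m$ of exactly $r=\lfloor n/s\rfloor$ points each. Fewer than $r$ points are left over.
\item Pick $q_i\in B_i$ uniformly and independently, and return $Q=\{q_1,\dots,q_m\}$.
\end{enumerate}
Since $n/(2s)\le r\le n/s$, the output is an unweighted subset of $P$ of size $s\le m\le2s$.

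\subsection{Error for a Single Smoothed Halfspace}

\begin{lemma}\label{lem:single}
For every $h\in\Hw$ and $\alpha>0$,
\[
\Pr\big[|\sde_P(h)-\sde_Q(h)|>\alpha+V/m\big]\le2\exp\big(-2\alpha^2m^{1+2/d}/V^2\big).
\]
\end{lemma}

\begin{proof}
Let $\Delta_i=\osc(v_h,B_i)$. The blocks span time intervals with disjoint interiors, so H\"older's inequality and Lemma~\ref{lem:slab} give
\[
\sum_i\Delta_i^2\le m^{1-2/d}\Big(\sum_i\Delta_i^d\Big)^{2/d}\le m^{1-2/d}V^2 .
\]
Apply \eqref{eq:hoeffding} to $X_i=v_h(q_i)$. It remains to show that $\mu=\mathbf{E}\,\sde_Q(h)$ is within $V/m$ of $\sde_P(h)$. The blocks have equal size, so $\mu$ is the average of $v_h$ over their union, and
\[
\sde_P(h)-\mu=\frac1n\sum_{p\text{ left over}}(v_h(p)-\mu).
\]
This sum has fewer than $r\le n/m$ terms. Each is at most $V$ in absolute value, by Lemma~\ref{lem:slab} for the single interval $[0,1]$.
\end{proof}

\subsection{From One Smoothed Halfspace to All of Them}

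\begin{lemma}\label{lem:net}
There is a set $\mathcal N\subset\Hw$ of size $N=O(((1+\lambda)/\eps)^d)$ such that every $h\in\Hw$ has an $h'\in\mathcal N$ with $|v_h-v_{h'}|\le\eps/4$ on $P$.
\end{lemma}

\begin{proof}
On the cube, $|\lambda\langle u,x\rangle|\le\sqrt d\lambda$. So clamping $b$ to the range $|b|\le\sqrt d\lambda+1$ does not change $v_h$ there. Also on the cube,
\[
|v_h-v_{h'}|\le c\sqrt d\lambda\,\|u-u'\|+c\,|b-b'| .
\]
To make each term at most $\eps/8$, it suffices to have $O((1+\lambda/\eps)^{d-1})$ unit vectors $u'$ and $O((1+\lambda)/\eps)$ offsets $b'$.
\end{proof}

\subsection{$\eps$-Samples for Smoothed Halfspaces}

\begin{theorem}[{Phillips and Zheng~\cite[Theorems~6.2 and~6.4]{PZ15}}]\label{thm:main}
Let $d\ge2$ be constant and $P\subset\mathsf{C}_{\ell,d}$. For a suitable $s$, the set $Q$ has size
\[
O\bigg(\Big(\frac{\ell}{w}\Big)^{\frac{2(d-1)}{d+2}}
\Big(\frac1\eps\sqrt{\log\frac{\ell}{w\eps\delta}}\Big)^{\frac{2d}{d+2}}\bigg)
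\]
and is an $\eps$-sample of $(P,\Hw)$ with probability at least $1-\delta$. For $d=2$ the size is $O\big(\frac1\eps\sqrt{\frac\ell w\log\frac{\ell}{w\eps\delta}}\big)$.
\end{theorem}

\begin{proof}
Take
\[
s=\bigg\lceil\Big(\frac{32V^2}{\eps^2}\ln\frac{2N}{\delta}\Big)^{d/(d+2)}\bigg\rceil ,
\]
and assume $n>s$, as otherwise $Q=P$. Then $m^2\ge s^{1+2/d}\ge16V^2/\eps^2$, so $V/m\le\eps/4$. By Lemma~\ref{lem:single} with $\alpha=\eps/4$, each $h'\in\mathcal N$ has error above $\eps/2$ with probability at most $\delta/N$. So with probability at least $1-\delta$ none does. In that case, by Lemma~\ref{lem:net}, every $h\in\Hw$ has error at most $\eps/4+\eps/2+\eps/4=\eps$.

Since $|Q|\le2s$, the size bound follows from
\[
V^2\ln\frac{2N}\delta=O\Big(\lambda^{2-2/d}\log\frac{\lambda}{\eps\delta}\Big).
\]
For $\lambda\ge1$ this is immediate from \eqref{eq:V} and Lemma~\ref{lem:net}. For $\lambda<1$, use $V^2=O(\lambda^2)$ and $\log\frac1{\eps\delta}\le\log\frac\lambda{\eps\delta}+\ln\frac1\lambda=O(\lambda^{-2/d}\log\frac\lambda{\eps\delta})$.
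\end{proof}

\paragraph{Computing the order.}
Following nested boxes that contain $p$ produces the ternary digits of a time $t(p)$, with $O(1)$ arithmetic operations per digit. It is enough to keep $dj$ digits, where $c\lambda\sqrt d\,3^{-j}\le\eps$. The truncated times are exact for a copy of $P$ in which each point has moved within its grid cube, and this changes each value $v_h(p)$ by at most $\eps$. The proofs above allow repeated points, so we obtain a $3\eps$-sample of $P$. After rescaling $\eps$, and using radix sort, the construction takes $O(n\log(\lambda/\eps))$ operations.

\subsection{Adaptive Bounds for Clustered Data}
\label{sec:cluster}

\begin{corollary}\label{cor:cluster}
Suppose $P$ is partitioned into $k\ge2$ clusters, each in a cube of side $\ell_k$. With probability at least $1-\delta$ we can construct an $\eps$-sample of size \eqref{eq:main}, with $\ell/w$ replaced by $\Gamma=k(1+\ell_k/w)$.
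\end{corollary}

\begin{proof}
Sort each cluster along the curve of its own cube, concatenate the lists, and sample as before. Define $V$ using $\lambda=\ell_k/w$. At most $k-1$ blocks meet more than one cluster, and each has $\Delta_i\le1$. Thus $\sum_i\Delta_i^d\le W^d$, where $W^d=k-1+kV^d=O(\Gamma^{d-1})$. Also $\osc(v_h,P)\le1\le W$. So Lemma~\ref{lem:single} holds with $W$ in place of $V$.

For the net, work in the original coordinates, where $v_h(x)=\phi(\langle u,x\rangle/w-b)$, and let $\eta=\eps/(12c)$. Choose a set $Z$ of $O(k(1+\lambda/\eps)^d)$ points such that each point of $P$ is within $\eta w$ of $Z$. Choose $O(1/\eps)$ thresholds $\theta\in[-1,1]$, including $\pm1$, with gaps at most $\eta$. The $M=O(|Z|/\eps)$ hyperplanes $\langle u,z\rangle/w-b=\theta$, for $z\in Z$, divide $(u,b)$-space into $O(M^{d+1})$ faces. Two smoothed halfspaces in the same face differ by at most $c\eta$ on $Z$, and hence by at most $3c\eta=\eps/4$ on $P$. Keeping one from each face that contains any gives a net with $\ln N=O(\log(\Gamma/\eps))$. Conclude as in Theorem~\ref{thm:main}.
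\end{proof}

Theorems~6.3 and~6.5 of~\cite{PZ15} are stated in terms of $\Phi/w$, where $\Phi=\min_k\Phi_k$ and $\Phi_k=\max\{k-1,k\ell_k\}$. They implicitly require a bounded $w$: singleton clusters give $\Phi\le n-1$, so dilating $P$ and $w$ together sends $\Phi/w$ to $0$ without changing the problem. For $w=O(1)$ and $k\ge2$ we have $\Gamma=O(\Phi_k/w)$, so Corollary~\ref{cor:cluster} recovers those bounds. The case $k=1$ is Theorem~\ref{thm:main}.

\subsection{Generalization to the Gaussian Kernel}
\label{sec:gauss}

The profile of $K(z)=e^{-z^2}$ never reaches $0$ or $1$. It is remarked in~\cite{PZ15} that techniques from~\cite{Phi13} handle this case. Here it reduces to the triangle kernel.

\begin{corollary}
Theorem~\ref{thm:main} also holds for the Gaussian kernel.
\end{corollary}

\begin{proof}
Let $\phi$ be the Gaussian profile and $\psi$ the triangle profile, which has slope $1/2$ on $[-1,1]$. For $j\in\mathbb Z$, let $c_j$ be the maximum of $|\phi'(z)|=|z|e^{-z^2}$ on $[2j-1,2j+1]$. Then $\sum_jc_j=O(1)$ and
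\[
|\phi(z)-\phi(z')|\le\sum_j2c_j\,|\psi(z-2j)-\psi(z'-2j)| .
\]
Lemma~\ref{lem:slab} applies to each function $\psi(\lambda\langle u,x\rangle-b-2j)$. By the triangle inequality for the $d$-norm on $\R^m$, it holds for $\phi$ as well, with $V$ multiplied by the constant $2\sum_jc_j$.

In Lemma~\ref{lem:net}, clamp $b$ to $|b|\le\sqrt d\lambda+\sqrt{\ln(8/\eps)}$ instead, which changes $v_h$ on the cube by at most $\eps/8$. Then approximate $u$ and $b$ twice as finely. We still have $\ln N=O(\log((1+\lambda)/\eps))$, and the proofs of Lemma~\ref{lem:single} and Theorem~\ref{thm:main} are unchanged.
\end{proof}

\end{document}
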